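\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}

\title{Dynamic precision is provably cheaper than\\ monotonic precision for noisy blackboxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Many blackboxes return the objective value with an error of adjustable magnitude $\sigma$, at a cost proportional to $\sigma^{-2}$. A solver may keep $\sigma$ fixed, reduce it monotonically, or move it in both directions. This work proves that these three paradigms have different worst-case efforts. For a smooth nonconvex function of $n$ variables, finding a point with gradient norm at most $\eps$ requires an effort of order at least $\eps^{-4}$, the price of one gradient estimate. Up to logarithmic factors, this effort is attainable with fixed precision if and only if $n=1$, with monotonic precision if and only if $n\le5$, and with dynamic precision if and only if $n\le8$. In dimension eight, every monotonic algorithm needs at least $\eps^{-4.67}$. In dimensions six and seven, attaining $\eps^{-4}$ requires the precision to oscillate a number of times of order $\log\log(1/\eps)$, and this number suffices. The results hold for bounded errors, and for normal errors that may share random numbers. The dynamic threshold $n=8$ also holds for independent normal errors.

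\medskip
\noindent\textbf{Keywords:} blackbox optimization, adaptive precision, direct search, Monte-Carlo simulation, oracle complexity.

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:pb}
\text{find } x\in\R^n \text{ such that } \|\nabla f(x)\|\le\eps,
\end{equation}
where $\nabla f$ is $1$-Lipschitz and $f(0)-\inf f\le1$. The function $f$ is known only through a program which, given a point $x$ and a magnitude $\sigma$, returns $f(x)$ with an error of order $\sigma$. The call costs $\sigma^{-p}$, and $p=2$ corresponds to Monte-Carlo simulation. The \emph{effort} of an algorithm is the total cost of its calls. Alarie, Audet, Bouchet and Le Digabel~\cite{AABL} sort the algorithms for such programs into three paradigms.

In the first one, $\sigma$ is \emph{fixed} before the optimization, as in \textsc{Robust-Mads}~\cite{robust}. In the second, the precision is \emph{monotonic}: $\sigma$ never increases. The methods of Polak and Wetter~\cite{PW} and of Chen and Kelley~\cite{CK}, and the \textsc{MpMads} algorithm of~\cite{AABL}, follow this principle. In the third, the precision is \emph{dynamic}, and $\sigma$ may increase again after having been reduced. This is the principle of \textsc{DpMads}~\cite{AABL}.

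The last two paradigms receive a common convergence analysis in~\cite{AABL}, and are described there as equivalent in theory. Yet the dynamic algorithm consumes far fewer draws in the experiments. This raises the question studied here. Is the gap due to these two implementations, or can giving up precision save an effort that no monotonic algorithm can save?

Existing complexity results do not answer it. The usual analyses of stochastic trust-region and direct-search methods~\cite{BCMS,Dz} count $O(\eps^{-2})$ iterations with errors of order $\eps^2$, hence $\eps^{-6}$ draws. Accuracy schedules are optimised for given methods in~\cite{VG,Suv}, and Paing and Jacot~\cite{PJ} show that convex minimisation can cost as little as one accurate gradient. For exact evaluations in fixed dimension, the number of calls needed to solve~\eqref{eq:pb} is studied in~\cite{Vav,BM,HZ}. It is now known to be of order $\eps^{-2}$ for $n\ge7$, by Zhou, Liu and Suzuki~\cite{ZLS}, and for $n\ge6$ up to logarithms, by Ou, Paudice and Wang~\cite{OPW}.

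The present work shows that the gap is intrinsic. Table~\ref{tab} summarises the case $p=2$. In dimensions six to eight, where the number of calls cannot be reduced, dynamic precision brings the effort from $\eps^{-6}$ down to the optimal $\eps^{-4}$, and no monotonic algorithm does so. A bounded number of restarts of the precision does not help either.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Precision & Effort $\Ot(\eps^{-4})$ if and only if & $n=6$ & $n=7$ & $n=8$\\
\hline
fixed & $n=1$ & $6$ & $6$ & $6$\\
monotonic & $n\le5$ & $\ge4.29$ & $\ge4.56$ & $\ge4.67$\\
dynamic & $n\le8$ & $4$ & $4$ & $4$\\
\hline
\end{tabular}
\caption{The last three columns give the exponent of $1/\eps$ in the optimal effort. The entries $6$ multiply the number of calls of~\cite[Theorem~4]{OPW} by the cost $\eps^{-4}$ of each call. All other entries are proved below.}\label{tab}
\end{table}

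Several ingredients come from the noiseless literature. The monotonic algorithm is an inexact form of gradient flow trapping~\cite{BM,HZ}. Random sampling before a descent goes back to Aldous~\cite{Ald}. Combining it with the exploration of a component of low mesh points is the single-grid method of~\cite[Section~2.2]{OPW}. Accumulated quadratic penalties are those of Borwein and Preiss~\cite{BP}. The hard functions use the architecture of channels, platforms and rooms of~\cite{ZLS,OPW}, and the stage-by-stage counting is close to that of~\cite{ZLS}. The new elements are a recursion that gives each mesh its own precision while visiting it few times, and obstacles that require high and low precision in a prescribed order.

Section~\ref{sec:alg} presents the model and two algorithms. Section~\ref{sec:up} bounds their efforts, Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:disc} discusses the scope of the results.

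\section{Two algorithms with controlled precision}\label{sec:alg}

\subsection{Notations and blackbox model}

The dimension $n$ and the exponent $p\ge1$ are fixed, and $\eps$ is small enough. The letters $c$ and $C$ denote positive constants that depend only on $n$, $p$, and the exponent $\theta$ when there is one. The notation $\Ot$ hides powers of $\log(1/\eps)$.

A \emph{blackbox} for $f$ is a family of random variables $F_k(x,\sigma)$, with $0<\sigma\le1$, independent of the random choices of the algorithm and such that
\begin{equation}\label{eq:tail}
\PP\big(|F_k(x,\sigma)-f(x)|>s\sigma\big)\le2e^{-s^2/2}\qquad\text{for all }s>0.
\end{equation}
If the $k$-th call is $(x,\sigma)$, the answer is $F_k(x,\sigma)$. The upper bounds use only~\eqref{eq:tail}. The lower bounds are proved for three subclasses.
\begin{itemize}
\item \emph{Bounded} blackboxes are deterministic functions $F(x,\sigma)$ with $|F(x,\sigma)-f(x)|\le\sigma$, as in~\cite{PW}.
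\item \emph{Normal} blackboxes have $F_k(x,\sigma)\sim\mathcal N(f(x),\sigma^2)$, with any dependence between calls. They may use common random numbers.
\item \emph{Independent} blackboxes are normal, with independent errors for different $k$.
\end{itemize}

Algorithms may be randomised and may choose their calls $(x_k,\sigma_k)$ in any adaptive way. An algorithm has \emph{budget} $Q$ if $\sum_k\sigma_k^{-p}\le Q$ on every run. It \emph{solves}~\eqref{eq:pb} for a class of blackboxes if it succeeds with probability at least $9/10$ for every $f$ and every blackbox of the class. It has \emph{at most $r$ oscillations} if no run contains indices $k_1<\dots<k_{2r+2}$ with
\[
\sigma_{k_1}<\sigma_{k_2}>\sigma_{k_3}<\dots<\sigma_{k_{2r+2}}.
\]
The monotonic algorithms are those with $r=0$.

\subsection{Meshes, penalties and traps}

Let $K=n+9$, and let $H$ be the least power of two with $H\ge K$. Let $\delta=2^{-d_0}$ be the largest power of two not exceeding $\eps/(C_1\log(1/\eps))$, where $C_1$ is a large constant, and put $\eta=\delta/H$. Given $\nu\in(0,1]$, define $d_{-1}=d_0+1$ and $d_j=\lceil\nu d_{j-1}\rceil-1$ for $j\ge1$, up to the index $J$ with $d_J=0$. Then $J=O(\log(1/\eps))$, and $J=O(\log\log(1/\eps))$ if $\nu<1$. Set
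\[
\delta_j=2^{d_j}\delta,\qquad e_j=\delta_j^2,\qquad R_j=e_{j-1}/\eta,\qquad\lambda_j=K\eta^2/e_{j-1}.
\]
Thus $\delta_0=1$, $\delta_J=\delta$, and for $0\le j\le J$,
\begin{equation}\label{eq:par}
\lambda_jR_j^2=Ke_{j-1},\quad\lambda_jR_j=K\eta,\quad R_{j+1}\le\frac{R_j}4,\quad\sqrt n\,\delta_j\le\frac{R_j}4,\quad\sum_{i=0}^J\lambda_i\le\frac14.
\end{equation}

The \emph{mesh of level $j$} is $\delta_j\Z^n$, and its \emph{cells} are its closed cubes of side $\delta_j$. Both algorithms work on a function $g$ equal to $f$ plus known penalties $\lambda_j\|\cdot-x\|^2$. By~\eqref{eq:par}, $\nabla g$ is always $2$-Lipschitz. To \emph{evaluate $y$ at level $j$} is to call the blackbox with $\sigma=e_j/\Lambda$, where $\Lambda=C\sqrt{\log(1/\eps)}$, and to add the penalties. The result is denoted $\hat g(y)$.

The operation $\textit{Improve}_j(g,x,P)$ evaluates $x$ and the finite set $P$ at level $j$. It returns the best point $y$ of $P$ if $\hat g(y)\le\hat g(x)-2e_j$, and $x$ otherwise.

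A closed set $\Omega\ni x$ is a \emph{trap} for $(g,x)$ if $g>g(x)$ on $\partial\Omega$. It remains a trap when $x$ is replaced by a point of $\Omega$ with no larger value, and when a penalty centred at $x$ is added to $g$.

\subsection{Monotonic and dynamic precision control}

Algorithm~\ref{alg:mon} visits each level once. It checks every wall through which a descent could leave the current trap, and so never needs to come back.

\begin{algorithm}[ht]
\caption{Monotonic precision, with $\nu=1$}\label{alg:mon}
\begin{algorithmic}[1]
\State $x\gets0$,\quad $g\gets f+\lambda_0\|\cdot\|^2$,\quad $\Omega\gets[-R_0,R_0]^n$
\For{$j=0,\dots,J$}
\State Split $\Omega$ into cubes of the grid $R_j\Z^n$, and let $\Sigma$ be the union of their boundaries
\State $x\gets\textit{Improve}_j(g,x,\Sigma\cap\delta_j\Z^n)$, then $g\gets g+\lambda_j\|\cdot-x\|^2$
\State Choose one of the cubes containing $x$, and keep in $\Omega$ only the cubes that meet it
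\EndFor
\State \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:dyn} only samples each mesh, and then raises the precision. If the finer levels achieve a large decrease, the sample has missed a valley, which is therefore likely to be small. The algorithm then lowers the precision and explores this valley cheaply. In the terms of \textsc{Mads}~\cite{AD}, it alternates a search step with an extended poll, and imposes traps as extreme barriers. The levels are visited in the order of a multigrid F-cycle. The algorithm consists of the call $\textit{Descend}(0,f,\R^n,0)$.

\begin{algorithm}[ht]
\caption{Dynamic precision, with $\nu=\min\{1,2n/(n+4p)\}$: $\textit{Descend}(j,g,\Omega,x)$}\label{alg:dyn}
\begin{algorithmic}[1]
\If{$j=J+1$}
\State Evaluate $x$ and its $2n$ nearest neighbours in $\delta\Z^n$ at level $J$
\State \textbf{return} $(y,\textit{Success})$ if a neighbour has $\hat g(y)\le\hat g(x)-(K+2)e_J$, and $(x,\textit{Final})$ otherwise
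\EndIf
\State $g_j\gets g+\lambda_j\|\cdot-x\|^2$,\quad $P\gets\{y\in\delta_j\Z^n\cap\Omega:\|y-x\|\le R_j\}$
\State Draw a sample $P'$ of $\lceil|P|^{1/2}\rceil$ independent uniform points of $P$
\State $x_1\gets\textit{Improve}_j(g_j,x,P')$
\State $(x_2,\textit{flag})\gets\textit{Descend}(j+1,g_j,\Omega,x_1)$; if $\textit{flag}=\textit{Final}$, \textbf{return} $(x_2,\textit{Final})$\label{l:first}
\State Evaluate $x_2$ at level $j$. A cell is \emph{examined} by evaluating its vertices at level $j$, and is \emph{low} if its best vertex $y$ has $\hat g_j(y)\le\hat g_j(x_2)+(n+2)e_j$
\State Examine a cell of $\Omega$ containing $x_2$, then once each cell of $\Omega$ that meets a low cell already found. As soon as the best vertex $y$ of a low cell is not in $P$, \textbf{return} $(y,\textit{Success})$\label{l:flood}
\State $\Omega'\gets$ union of the low cells found,\quad $x_3\gets\textit{Improve}_j(g_j,x_2,\delta_j\Z^n\cap\Omega')$
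\State \textbf{return} $\textit{Descend}(j+1,g_j,\Omega',x_3)$\label{l:second}
\end{algorithmic}
\end{algorithm}

\section{Complexity analysis}\label{sec:up}

\subsection{Technical lemmas}

Both algorithms are interrupted if they would exceed their budget, which is polynomial in $1/\eps$, or call a point of norm above $\eps^{-2}$. All their calls lie on $\delta\Z^n$, so only polynomially many triples $(k,x,\sigma)$ can occur. By~\eqref{eq:tail} and a union bound, with probability at least $0.99$ all these triples have an error at most $\Lambda\sigma$. The analysis conditions on a blackbox with this property, which does not affect the law of the samples. Hence $|\hat g-g|\le e_j$ at level $j$.

\begin{lemma}[Mesh values control the function]\label{lem:cell}
The point $x'=\textit{Improve}_j(g,x,P)$ satisfies $g(x')\le g(x)$ and $g(x')\le\min_Pg+4e_j$. On a cell of level $j$, or on a face of it, $g$ is at least its least value at the vertices minus $ne_j$.
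\end{lemma}

\begin{proof}
The first claim follows from $|\hat g-g|\le e_j$. For the second, let $o$ be the centre of the face. The function $g-\|\cdot-o\|^2$ is concave, so it is minimal at a vertex, and the vertices are within $\sqrt n\,\delta_j/2$ of $o$.
\end{proof}

\begin{lemma}[Behaviour of the recursion]\label{lem:rec}
Let $\Omega$ be a trap for $(g,x)$ and a union of cells of level $\min\{j,J\}$. Let $y$ be the point returned by $\textit{Descend}(j,g,\Omega,x)$.
\begin{enumerate}
\item[(i)] $y\in\Omega$ and $\|y-x\|\le2R_j$.
\item[(ii)] If the flag is Success, then $g(y)\le g(x)-Ke_{j-1}$.
\item[(iii)] If the flag is Final, then $\|\nabla g(y)\|\le C(J+2-j)\delta$.
\item[(iv)] Line~\ref{l:second} always returns the flag Final.
\item[(v)] For $j\le J$, the expected number of evaluations, recursive calls excluded, is $O((R_j/\delta_j)^{n/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
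The proof is a backward induction on $j$. Let $j=J+1$. A success gives $g(y)\le g(x)-Ke_J$. Then $g(x+s(y-x))\le g(x)-sKe_J+s(1-s)e_J\le g(x)$ for $s\in[0,1]$. The segment thus avoids $\partial\Omega$, and $y\in\Omega$. Without success, all neighbours have a value above $g(x)-(K+4)e_J$, so each partial derivative at $x$ is at most $(K+5)\delta$ in absolute value.

Let $j\le J$. The set $\Omega$ is a trap for $(g_j,x_1)$, so the induction applies to Line~\ref{l:first}. Suppose that this line returns a success, so that $g_j(x_2)\le g_j(x_1)-Ke_j$. By Lemma~\ref{lem:cell}, $g_j>g_j(x_2)$ on every examined cell that is not low. In particular the first cell is low. The best vertex $y$ of a low cell satisfies $g_j(y)\le g_j(x_2)+(n+4)e_j\le g_j(x_1)-5e_j$, hence
\begin{equation}\label{eq:low}
g_j(y)<g(x)\qquad\text{and}\qquad g_j(y)<\min_{P'}g_j.
\end{equation}
If $y\notin P$, then $\|y-x\|>R_j$ and $g(y)\le g_j(y)-\lambda_jR_j^2\le g(x)-Ke_{j-1}$. So Line~\ref{l:flood} satisfies~(ii).

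If the exploration ends without returning, each point of $\partial\Omega'$ lies on $\partial\Omega$ or in an examined cell that is not low. Therefore $\Omega'$ is a trap for $(g_j,x_2)$, and for $(g_j,x_3)$. Lemma~\ref{lem:cell} gives $g_j(x_3)\le\min_{\Omega'}g_j+(n+4)e_j$. A success on Line~\ref{l:second} would produce a point of $\Omega'$ with value at most $g_j(x_3)-Ke_j$, which is impossible. This proves (iv), and completes~(ii).

By~\eqref{eq:par}, $\|x_2-x\|\le R_j+2R_{j+1}\le\frac32R_j$. A vertex returned on Line~\ref{l:flood} belongs to the first cell, or to a cell that meets a cell having a vertex in $P$. It is thus within $\frac74R_j$ of $x$. Also $\|x_3-x\|\le\frac54R_j$, so Line~\ref{l:second} returns a point within $\frac74R_j$ of $x$. This proves (i). Then $\|\nabla g(y)-\nabla g_j(y)\|\le4\lambda_jR_j\le4\delta$, which proves (iii).

The $i$-th lowest point of $P$ is strictly below all the samples with probability at most $(1-i/|P|)^{|P'|}$. The expected number of such points is therefore at most $|P|^{1/2}$. By~\eqref{eq:low}, every low cell found, except possibly the last, has one of them as a vertex. A vertex belongs to $2^n$ cells and a cell meets $3^n$ cells, so (v) follows.
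\end{proof}

\subsection{Complexity theorems}

\begin{theorem}[Effort of monotonic precision]\label{th:mon}
Algorithm~\ref{alg:mon} is monotonic and solves~\eqref{eq:pb} for all blackboxes with budget $\Ot(\eps^{-\max\{2p,\,n-1\}})$. For $n=1$, the same holds with a fixed precision.
\end{theorem}

\begin{proof}
The initial box is a trap because $\lambda_0R_0^2=4K>1$. At level $j$, the number $R_j$ is a multiple of $\delta_j$, and $\Omega$ is a box made of at most $12^n$ cubes of side $R_j$. After \textit{Improve}, Lemma~\ref{lem:cell} gives $g\ge g(x)-(n+4)e_j$ on $\Sigma$. A boundary point of the new box lies on the old boundary, or in $\Sigma$ at distance at least $R_j$ from $x$. In the second case the new penalty is at least $4Ke_j$. So the new box is a trap.

The last box has side at most $3R_J=O(\delta)$. The minimiser of $g$ over it is interior, hence critical, and so $\|\nabla g(x)\|=O(\delta)$. The final point is within $O(R_j)$ of the centre of the penalty of level $j$, whose gradient is thus $O(\eta)$. Therefore $\|\nabla f(x)\|\le C(J+1)\delta\le\eps$.

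Level $j$ makes $O((\delta_j/\eta)^{n-1})$ calls of cost $(\Lambda/\delta_j^2)^p$, and $\delta\le\delta_j\le1$. This gives the budget. For $n=1$ there are $O(J)$ calls in total, and all can be made at level $J$.
\end{proof}

\begin{theorem}[Effort of dynamic precision]\label{th:dyn}
Algorithm~\ref{alg:dyn} solves~\eqref{eq:pb} for all blackboxes with budget $\Ot(\eps^{-\max\{2p,\,n/2\}})$. If $n<4p$, it has $O(\log\log(1/\eps))$ oscillations.
\end{theorem}

\begin{proof}
The first invocation cannot return a success, since $Ke_{-1}>1$. By Lemma~\ref{lem:rec}(iii), its output satisfies $\|\nabla f(y)\|\le\eps$.

By Lemma~\ref{lem:rec}(iv), a successful invocation of level $j\le J$ makes exactly one recursive invocation, which is successful. A final invocation makes one final invocation and at most one successful one. Level $j$ is therefore invoked at most $j+1$ times. Since $d_j\ge\nu d_{j-1}-1$, the expected effort of one invocation of level $j\le J$, recursive calls excluded, is at most
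\[
C\Big(\frac{R_j}{\delta_j}\Big)^{n/2}\Big(\frac{\Lambda}{e_j}\Big)^p\le C\Lambda^p\delta^{-2p}\,2^{nd_{j-1}-(n/2+2p)d_j}\le C\Lambda^p\delta^{-2p}\,2^{(n/2-2p)_+d_{j-1}}.
\]
An invocation of level $J+1$ costs $O(\Lambda^p\delta^{-2p})$. As $2^{d_{j-1}}\le2/\delta$, the expected total effort has the claimed order. Take one hundred times this bound as the budget. By Markov's inequality, the algorithm succeeds with probability at least $0.98$.

During a successful invocation, $\sigma$ goes down and then up. The final invocations start at most $J+1$ of them, so the sequence $(\sigma_k)$ splits into $O(J)$ monotone stretches. An alternating subsequence has at most two terms in each stretch. Finally, $\nu<1$ when $n<4p$.
\end{proof}

\section{Lower bounds}\label{sec:low}

\subsection{Construction of the hard functions}

Let $m=n-1\ge1$, and write $x=(t,y)\in\R\times\R^m$. The hard function increases with $t$, except along a hidden corridor in which it decreases. The corridor crosses $M$ flat \emph{rooms}. Each room can be left by following a shallow ray called a \emph{gate}, which requires a high precision. It can also be left by trying all possible positions of its \emph{door}, which requires many calls. A long gate at the entrance forces a high precision before the first room is found.

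Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $a>0$, $w\ge0$ and $T\ge2$, define
\[
s(a,w)=\frac{(a-w)_+^2}{a},\qquad q(t,y)=\|y\|^2\,\chi\Big(\frac{\|y\|}{4t}-1\Big),\qquad\ell_T(t)=\chi(t-1)\sin\frac{\pi\min\{t,T\}}{2T},
\]
with $s(0,w)=0$, and $q=\|y\|^2$ for $t\le0$. The function $s(a,\|y\|^2)$ is a \emph{bump} of depth $a$ and radius $\sqrt a$. The function $q$ vanishes on the cone $\|y\|\le4t$ and equals $\|y\|^2$ for $\|y\|\ge8t$. It is homogeneous of degree two and smooth off the origin, so its gradient is Lipschitz. It is nondecreasing in $\|y\|$, and differentiation gives
\begin{equation}\label{eq:q}
|\partial_tq|\le8\|\nabla_yq\|.
\end{equation}

A \emph{maze} is a function $u\ge0$ on the half-space $t\ge0$. The \emph{trivial} maze is $(1-\chi(t-1))\,s(1+2t,\|y\|^2)$, and its support is its \emph{target}. Any other maze has parameters $N\ge1$, $S\ge1$ and an integer $M\ge4$, with $48MS\le N$. Put
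\[
W=3N,\qquad R=SW,\qquad L=N^2/M,\qquad\text{so that }W\le R\le L/16.
\]
Such a maze contains an independent \emph{inner maze} $u'$, which is trivial or has a parameter $N'$ with $4N'^2\le R$. Draw independently and uniformly
\[
\|z\|\le N^2,\qquad t_i\in N^2+[(3i-2)L,(3i-1)L],\qquad\|z_i\|\le L,\qquad\|b_i\|\le R\qquad(1\le i\le M),
\]
with $z,z_i,b_i\in\R^m$, and set $c_i=z+z_i$. For $1\le i<M$, define
\[
\gamma_0(t)=\ell_{N^2}(t)z+\chi\Big(\frac{t-N^2}L\Big)z_1,\qquad\gamma_i(t)=(1-\mu)(c_i+b_i)+\mu c_{i+1},\quad\mu=\chi\Big(\frac{t-t_i-2R}L\Big).
\]

Let $A(0)=0$ and $A=2t_i$ on $[t_i,t_i+2R]$. On each remaining interval of $[0,t_M]$, let $A'$ be a trapezoid that leaves and returns to zero by linear ramps of duration $1/4$. Its height is determined by the increment of $A$, and lies in $[2,3]$. Put $B=1+2t-A$. On the interval that ends at $t_{i+1}$, one has $A(t_{i+1})-A(t)\ge2(t_{i+1}-t)-\frac12$, so $B\ge\frac12$.

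With the local coordinates $\tau=t-t_i$ and $\xi=y-c_i$, let $h_i=s(2t_i,q(\tau,\xi))$ and $\lambda=\chi(\tau/R-1)$. The maze consists of the following pieces.
\begin{itemize}
\item \emph{Corridor} $i$, for $0\le i<M$, runs from $t_i+2R$ (from $0$ if $i=0$) to $t_{i+1}$:
\[u=s(A,\|y-\gamma_i\|^2)+s(B,\|y-\gamma_i\|^2).\]
\item \emph{Room} $i$ covers $0\le\tau\le R$:
\[u=h_i+v_i,\qquad v_i=s(1+2\tau,\|\xi-\ell_R(\tau)b_i\|^2).\]
\item \emph{Door} $i$ covers $R\le\tau\le2R$:
\[u=(1-\lambda)h_i+\lambda\,s(2t_i,\|\xi-b_i\|^2)+s(1+2\tau,\|\xi-b_i\|^2).\]
\end{itemize}
For $i=M$, the term $v_M$ is replaced by $u'(\tau,\xi)$, the last two terms of the door are dropped, and $u=0$ afterwards. The target of $u$ is the translated target of $u'$. The \emph{gate terms} are $u$ itself on $t\le N^2$, and $v_i$ in room $i<M$.

By induction on the nesting, $u\le1+2t$, $u=0$ for $t\ge4N^2$, and $u\le W^2$. For $t\le1$, $u$ is a sum of at most two bumps centred at $y=0$. For $t\ge1$, its support lies in $\|y\|<4t$. Indeed, for $t\le N^2$ the centre has norm at most $2t$ and the radius is less than $2t$, and later the support lies in $\|y\|\le3N^2$. In the same way, the support of $v_i$ lies in $\|\xi\|<4\tau$ for $\tau\ge1$. The support of room and door $i$ lies in
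\[
Z_i=\{t_i\le t\le t_i+2R,\ \|y-c_i\|\le16R\},
\]
and $Z_M$ contains the target. The hard function, before scaling, is
\[
g=t+q-u\quad(t\ge0),\qquad g=-t-1+\|y\|^2+e^{2t}-s(e^{2t},\|y\|^2)\quad(t\le0).
\]

\subsection{Technical lemmas}

\begin{lemma}[Small gradients occur only in the target]\label{lem:g}
There are constants $C_0\ge9$ and $\zeta>0$, independent of the parameters and of the nesting, such that $\nabla g$ is $C_0$-Lipschitz, $g(0)-\inf g\le4N^2$, and $\|\nabla g\|\ge\zeta$ outside the target.
\end{lemma}

\begin{proof}
One has $g(0)=-1$, $g\ge-1$ for $t\le0$, and $g\ge t-u\ge-1-4N^2$ for $t\ge0$.

\emph{Smoothness.} The values and first derivatives of consecutive pieces agree. At $t=t_i$ and $t=0$, this uses $A'=0$, $B=1$, $B'=2$ and $\partial_tq(0,\cdot)=0$. The function $s$ is $C^1$ for $a>0$, with bounded first derivatives and with second derivatives $O(1/a)$ on $\{w<a\}$. Hence $s(a(t),w(t,y))$ has a Lipschitz gradient as soon as, on $\{w<a\}$,
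\[
|a''|+\|\nabla^2w\|\le C\qquad\text{and}\qquad|a'|+\|\nabla w\|\le C\sqrt a.
\]
All the depths satisfy these bounds, including $A$, which is quadratic near $t=0$. They hold for $w=q$, which is nonnegative with a Lipschitz gradient. They hold for $w=\|y-\gamma(t)\|^2$, because each centre $\gamma$ has $\|\gamma'\|\le C$ and $\|\gamma''\|\le C/\sqrt a$. The factor $\lambda$ has derivatives $O(1/R)$ and $O(1/R^2)$, and multiplies functions of size at most $W^2$ with gradients $O(W)$. Finally, for $\tau\ge1$ the function $h_M$ is constant near the support of $u'$, so the constant does not grow with the nesting.

\emph{Gradient.} Near a point outside the target with $t>0$, within one piece of a maze,
\[
g=t+\text{constant}-h-\sum_js(a_j(t),\varrho^2),\qquad\varrho=\|y-\gamma(t)\|,
\]
where $\partial_th\le8\|\nabla_yh\|$. Either the sum is empty, or it has at most two terms and
\[
\textstyle\sum_ja_j'=2,\qquad h\text{ is a nonincreasing function of }\varrho\text{ at fixed }t,\qquad\partial_th\ge-8\|\nabla_yh\|-C\varrho^2.
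\]
To check this, take $h=-q$, $h_i$ or $(1-\lambda)h_i$ away from the bumps, and use~\eqref{eq:q}. During the first unit of time of the outer maze or of a room, take $h=-q$ or $h_i$, which is concentric with the bumps. Later in a corridor or a gate, $h$ is constant near the bumps. In a door, where $\|\xi-b_i\|\le W$, one has $h_i=2t_i$. There, take $h=2t_i-\lambda\,(2t_i-s(2t_i,\varrho^2))$, and note that $0\le a-s(a,\varrho^2)\le2\varrho^2$.

Suppose that $\|\nabla_yg\|\le\zeta$. If the sum is empty, then $\partial_tg\ge1-8\zeta$. Otherwise the $y$-gradients of all terms point in the same direction, so each has norm at most $\zeta$. As $\|\gamma'\|\le C$,
\[
\partial_tg=1-\partial_th-\sum_ja_j'\,\partial_as(a_j,\varrho^2)+O(\zeta),\qquad\partial_as(a,\varrho^2)=(1-\varrho^4/a^2)_+.
\]
If $\varrho>\sqrt\zeta$, the bound $\|\nabla_ys\|=4\varrho(1-\varrho^2/a_j)_+\le\zeta$ gives $\partial_as\le\sqrt\zeta/2$, and so $\partial_tg\ge1-C\sqrt\zeta$. If $\varrho\le\sqrt\zeta$, then $|a_j'|(1-\partial_as)\le|a_j'|\varrho/\sqrt{a_j}\le C\sqrt\zeta$, and so $\partial_tg=-1+O(\sqrt\zeta)$.

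For $t<0$, one has $\|\nabla_yg\|\ge2\|y\|$. Thus $\|\nabla_yg\|\le\zeta$ implies $\partial_tg=-1+2e^{2t}(1-\partial_as)=-1+O(\zeta)$. For $\zeta$ small, $|\partial_tg|\ge\frac12\ge\zeta$ in every case. The junctions follow by continuity.
\end{proof}

Take $N=\zeta/(2C_0\eps)$ and $f(x)=g(Nx)/(C_0N^2)$. Then $f$ satisfies the assumptions of~\eqref{eq:pb}, and its solutions lie in the scaled target. A call to $f$ amounts to a call to $u$, with the magnitude multiplied by $C_0N^2$. The next three lemmas use these scaled units, in which $\sigma\le C_0N^2$. A scaled budget $Q$ corresponds to a true budget of order $\eps^{-2p}Q$.

Two blackboxes are used. The first is the independent one, with a trivial inner maze; for it, set $\kappa=\min\{m/2,2\}$. The second is bounded; for it, set $\kappa=m/2$. It returns $0$ if $\sigma\ge W^2$. Otherwise it returns $u(x)$, except that a gate term of value at most $\sigma$ is omitted, and that a nontrivial $u'$ is replaced by the answer of its own bounded blackbox. Its error is at most $\sigma$. Its calls with $\sigma\ge W^2$ carry no information and are deleted from the algorithm.

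The output of an algorithm is counted as a last call, with $\sigma=\infty$ and no answer. A run \emph{reaches} a set if one of its calls lies in it.

At local time $\tau\ge2$, the centre of a gate is uniform in a ball of radius at least $\tau$, while its radius is at most $\sqrt{1+2\tau}$. So a gate term $v$ has the following property, with $a=1+2\tau$:
\begin{equation}\label{eq:gate}
\text{for each }x\text{ there is }a\ge1\text{ such that }v(x)\le a\text{ and }\PP(v(x)>0)\le Ca^{-m/2}.
\end{equation}

\begin{lemma}[A gate is invisible at low precision]\label{lem:gate}
Let $v$ satisfy~\eqref{eq:gate}, and let $E$ be a random set with $\PP(x\in E)\le C\rho$ for all $x$. Consider a blackbox which, outside $E$, is obtained from a fixed reference blackbox by adding $v$. In the bounded case, $v(x)$ is added only when $v(x)>\sigma$. Suppose that every run of an algorithm satisfies
\[
\sum_k\big(\min\{1,\sigma_k^{-\kappa}\}+\rho\big)\le\omega.
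\]
Then its run can be coupled with a run on the reference blackbox, independent of the maze, so that the two coincide and avoid $E$ except with probability $C\sqrt\omega$.
\end{lemma}

\begin{proof}
Assume $\omega\le1$. Let $G$ be the set of runs with no call in $E$ and no call with $v(x_k)>\sigma_k$. The reference run is independent of $(v,E)$, and $\PP(v(x)>\sigma)\le C\min\{1,\sigma^{-m/2}\}$ by~\eqref{eq:gate}. So this run lies outside $G$ with probability at most $C\omega$. This proves the bounded case.

In the independent case, fix the maze. Let $P_0$ and $P_1$ be the laws of the reference run and of the true run. Let $P_2$ be the law obtained by adding $v(x)$ to the reference only when $v(x)\le\sigma$. Then $P_1=P_2$ on $G$. The common mass of $P_0$ and $P_1$ on $G$ is thus at least $P_0(G)-\|P_0-P_2\|_{\rm TV}$. The chain rule gives
\[
\mathrm{KL}(P_0\|P_2)\le\frac12\,\E_{P_0}\sum_k\min\{1,v(x_k)^2/\sigma_k^2\}.
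\]
By~\eqref{eq:gate}, the average of one term over the maze is at most $Ca^{-m/2}\min\{1,a^2/\sigma_k^2\}\le C\min\{1,\sigma_k^{-\kappa}\}$. The inequalities of Pinsker and Jensen conclude.
\end{proof}

The \emph{weight} of a call is $\min\{1,\sigma^{-\kappa}\}+S^{-m}$. Define
\[
\pi_1=MS^m\big[(MS/N)^n+(M/N)^m\big],\qquad\pi_2=MN^{2p}\big[M(S/N)^n+N^{-m}\big].
\]

\begin{lemma}[The rooms must be crossed one by one]\label{lem:chain}
An algorithm whose runs have total weight at most $\omega$ reaches $Z_M$ with probability at most $C\sqrt{\omega/M}+C\pi_1$, even if it is given $z$.
\end{lemma}

\begin{proof}
Assume $\bar\omega=4\omega/M\le1$. Set $E_M=\emptyset$ and, for $i<M$,
\[
E_i=\{t_i+R\le t\le N^2+(3i+2)L,\ \|y-\gamma_i(t)\|\le W\}.
\]
This set contains the support of corridor $i$ and of the last two terms of door $i$.

Define an \emph{ideal run} in stages $i=1,\dots,M-1$. In stage $i$, calls are answered as if $u$ vanished for $t\ge t_{i+1}$. The stage ends with the first call that lies in $E_i$ or brings the weight of the stage above $\bar\omega$. An \emph{accident} is a call of stage $i$ that lies in $Z_j\cup E_j$ for some $j>i$. Without accident, the ideal run is an initial part of the true run and avoids $Z_M$. So the true run reaches $Z_M$ only if there is an accident or all $M-1$ stages are completed.

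Condition on $z$, on $(t_j,z_j)_{j\le i}$, on $(b_j)_{j<i}$, and on the ideal run before stage $i$. The other variables keep their original law. Outside $E_i$, the answers of stage $i$ are those of a known reference blackbox with the gate term $v_i$ added. Moreover $\PP(x\in E_i)\le(2W/R)^m=2^mS^{-m}$, by the randomness of $b_i$ if $\mu\le\frac12$ and that of $z_{i+1}$ otherwise. By Lemma~\ref{lem:gate}, the stage ends in $E_i$ with weight at most $\bar\omega$ with probability at most $C\sqrt{\bar\omega}$.

Fewer than $M/4$ stages can have a weight above $\bar\omega$. If all stages are completed, at least $M/2$ of them therefore end in the way just described. By Markov's inequality, this has probability at most $C\sqrt{\bar\omega}$.

It remains to bound the accidents. Run stage $i$ against the reference blackbox with $v_i$ added, ignoring $E_i$, until the weight exceeds $\bar\omega$. This gives at most $2S^m$ points. They include all the calls of stage $i$, and they are independent of $(t_j,z_j,b_j)_{j>i}$. For such a point and $j>i$,
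\[
\PP(x\in Z_j)\le\frac{2R}L\Big(\frac{16R}L\Big)^m,\qquad\PP(x\in E_j)\le\Big(\frac{2W}L\Big)^m.
\]
Its first coordinate is compatible with at most two indices $j$. Since $R/L=3MS/N$ and $W/L=3M/N$, summing over the points and the stages gives $C\pi_1$.
\end{proof}

\begin{lemma}[The precision must be lowered after the entrance]\label{lem:two}
Let $\kappa>p$, $\sigma_*=M^{1/(\kappa-p)}$ and $S=\sigma_*^{p/m}$. Consider an algorithm with scaled budget $Q\in[1,M]$ that never makes a call with $\sigma>\sigma_*$ after a call with $\sigma\le\sigma_*$, the output excepted. It reaches $Z_M$ with probability at most $C\big(\sqrt{Q/M}+\pi_1+\sqrt{\pi_2}\big)$.
\end{lemma}

\begin{proof}
The \emph{first phase} consists of the calls with $\sigma>\sigma_*$, the output excepted. There are at most $Q(C_0N^2)^p$ of them, and they satisfy $\sum\sigma_k^{-\kappa}\le\sigma_*^{p-\kappa}Q=Q/M$.

Apply Lemma~\ref{lem:gate} to this phase, with the reference $u=0$, with the gate term of $t\le N^2$, and with $E=\{t>N^2,\,u>0\}\cup Z_M$. The randomness of $z$ and of the $t_i$ gives
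\[
\PP(x\in E)\le\frac{2R}L\Big(\frac{16R}{N^2}\Big)^m+\Big(\frac W{N^2}\Big)^m\le C\big[M(S/N)^n+N^{-m}\big].
\]
So, except with probability $C\sqrt{Q/M+\pi_2}$, the first phase avoids $Z_M$ and coincides with a simulation that makes no call.

Consider the algorithm that performs this simulation and then continues with true calls. Each true call has $\sigma\le\sigma_*$, so $S^{-m}=\sigma_*^{-p}\le\sigma^{-p}$, and its weight is at most $2\sigma^{-p}$. The total weight is at most $2Q+1$, and Lemma~\ref{lem:chain} concludes.
\end{proof}

The last lemma transfers lower bounds from bounded to normal errors, by the classical reflection coupling.

\begin{lemma}[Normal blackboxes are as hard as bounded ones]\label{lem:normal}
If an algorithm solves~\eqref{eq:pb} for normal blackboxes with budget $Q$, then some algorithm with budget $CQ$ succeeds with probability at least $2/3$ for all bounded blackboxes. Its magnitudes are those of the first algorithm times a constant.
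\end{lemma}

\begin{proof}
Let $F$ be bounded, let $c\in(0,1)$, and put $\Delta=(F(x,c\sigma)-f(x))/\sigma\in[-c,c]$. Draw once a standard normal variable $X$, with density $\phi$, and an independent $U$ uniform on $[0,1]$. Answer the call $(x,\sigma)$ by $f(x)+\sigma Y$, where $Y=X+\Delta$ if $U\phi(X)\le\phi(X+\Delta)$, and $Y=-X$ otherwise. The density of $Y$ at $w$ is
\[
\min\{\phi(w-\Delta),\phi(w)\}+(\phi(w)-\phi(w-\Delta))_+=\phi(w),
\]
so this blackbox is normal. For $c$ small, $U\le e^{-c|X|-c^2/2}$ with probability at least $0.9$. On this event every answer equals $F(x,c\sigma)+\sigma X$, which an algorithm can produce from $F$ by drawing $X$ itself.
\end{proof}

\subsection{Lower bound theorems}

For $\kappa>p$, put $\alpha=p/(\kappa-p)$ and
\[
\theta_{\rm mon}=\min\Big\{\frac n{n+1+\alpha+n\alpha/m},\ \frac{n-2p}{2+n\alpha/m},\ m-2p\Big\},\quad
\theta_{\rm dyn}=\min\Big\{\frac{n-2p-2pn/m}{n+1},\ \frac{m-2p}n\Big\}.
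\]
With $\kappa=m/2$, one has $\theta_{\rm mon}>0$ whenever $n>2p+1$. One has $\theta_{\rm dyn}>0$ whenever $2p(1/n+1/m)<1$.

\begin{theorem}[Least effort of each paradigm]\label{th:low}
An algorithm that solves~\eqref{eq:pb} for bounded blackboxes, or for normal blackboxes, has budget at least $c\,\eps^{-2p-\theta}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\theta=0$ and $n\ge1$;
\item[(b)] its precision is fixed, $n\ge2$ and $0<\theta<m/n$;
\item[(c)] it is monotonic, $n>2p+1$ and $0<\theta<\theta_{\rm mon}$, with $\kappa=m/2$;
\item[(d)] $n\ge2$ and $0<\theta<\theta_{\rm dyn}$.
\end{enumerate}
For independent blackboxes, (a) and (d) hold if $p\le2$, and (c) holds with $\kappa=\min\{m/2,2\}$ if $p<2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:normal}, it suffices to exclude a success probability of $2/3$ for bounded and for independent blackboxes.

(a) Let $\psi(x)=\|x\|^2/2$ for $\|x\|\le2\eps$, and $\psi(x)=2\eps\|x\|-2\eps^2$ otherwise. For a unit vector $d$, the functions $f_\pm=\psi(\cdot\mp2\eps d)$ have disjoint solution sets and differ by at most $8\eps^2$. A bounded blackbox may return their average whenever $\sigma\ge4\eps^2$, so a call with $\sigma<4\eps^2$ is needed. For independent blackboxes with $p\le2$ and budget $Q$, the divergence between the two runs is at most $32\eps^4Q^{2/p}$. Pinsker's inequality gives $Q\ge c\,\eps^{-2p}$.

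In the other cases, take a trivial inner maze, $M=\lceil N^\theta\rceil$, and a scaled budget $Q=cM$ with $c$ small. It suffices to show that $Z_M$ is reached with probability less than $2/3$. In each case $\pi_1\to0$, which also ensures $48MS\le N$.

(b) By the proof of (a), the scaled magnitude is at most a constant. With $S=1$, each call has weight at most $2\le C\sigma^{-p}$, and $\pi_1\to0$ because $\theta<m/n$. Lemma~\ref{lem:chain} applies with $\omega\le CQ+1$.

(c) A monotonic algorithm satisfies the assumption of Lemma~\ref{lem:two}, where $S=M^{\alpha/m}$. The exponents of $N$ in the two terms of $\pi_1$ and the two terms of $\pi_2$ are
\[
\theta\Big(n+1+\alpha+\frac{n\alpha}m\Big)-n,\qquad\theta(n+\alpha)-m,\qquad\theta\Big(2+\frac{n\alpha}m\Big)+2p-n,\qquad\theta+2p-m.
\]
The first, third and fourth are negative because $\theta<\theta_{\rm mon}$. The second is negative when the first is, because $m\alpha\ge1$. Lemma~\ref{lem:two} gives a probability at most $C\sqrt{Q/M}+o(1)$.

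(d) Here $m>2p$, so $\kappa\ge p$. Take $S=N^{2p/m}$. Since $\sigma\le C_0N^2$, each call has weight at most $C\sigma^{-p}$. The exponents of $N$ in $\pi_1$ are $\theta(n+1)+2p+2pn/m-n$ and $\theta n+2p-m$, which are negative. Lemma~\ref{lem:chain} applies with $\omega\le CQ+1$.
\end{proof}

Nesting the mazes shows that the precision must be lowered repeatedly.

\begin{theorem}[Few oscillations are not enough]\label{th:osc}
Let $n>2p+1$. There are constants $c>0$ and $\gamma\in(0,1)$ such that, for every $r\ge0$, an algorithm with at most $r$ oscillations that solves~\eqref{eq:pb} for bounded blackboxes, or for normal blackboxes, has budget at least $c\,\eps^{-2p-\gamma^{r+1}}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:normal}, consider bounded blackboxes and a success probability of $2/3$. Let
\[
\theta=\frac{\theta_{\rm mon}}2,\qquad\beta=\min\Big\{\frac12,\frac\theta{2(\kappa-p)}\Big\},\qquad\gamma=\min\Big\{\beta,\frac\theta2\Big\}.
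\]
Put $N_0=N$ and $N_{k+1}=N_k^\beta/3$, so that $N_r\ge N^{\beta^r}/9$. If $N_r$ is less than a large constant, the claim follows from Theorem~\ref{th:low}(a). Assume that it is not.

Nest $r+1$ mazes of parameters $N_0,\dots,N_r$ around the trivial one. In maze $k$, take $M=\lceil N_k^\theta\rceil$, and $\sigma_*$ and $S$ as in Lemma~\ref{lem:two}. Then $9N_{k+1}^2\le\min\{N_k,\sigma_*\}$, so the nesting is admissible. Let $Q=N_r^{\theta/2}$. In maze $k$, the bound of Lemma~\ref{lem:two} is at most $CN_k^{-c}$.

An induction on $r$ shows that an algorithm with scaled budget $Q$ and at most $r$ oscillations outputs a point of the target with probability at most $\sum_{k=0}^rCN_k^{-c}$. Interrupt the algorithm just before its first call with $\sigma>\sigma_*$ that follows a call with $\sigma\le\sigma_*$, where $\sigma_*$ belongs to the outer maze. By Lemma~\ref{lem:two}, the interrupted run avoids $Z_M$ except with probability $CN_0^{-c}$. If $r=0$, no interruption occurs and the claim follows.

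Let $r\ge1$. A run that avoids $Z_M$ is unchanged when the inner maze is removed. It may thus be replaced by a run that is independent of the inner maze. Given this run and the outer maze, the continuation is an algorithm for the inner maze, with budget $Q$. Its calls outside the last room are simulated, and those with $\sigma\ge9N_1^2$ are deleted. The remaining calls have $\sigma<\sigma_*$. An alternating sequence of $2r$ of them, preceded by the two calls that caused the interruption, would be an alternating sequence of $2r+2$ calls. So the continuation has at most $r-1$ oscillations, and the induction hypothesis applies.

Since $N_k\ge3N_{k+1}$ and $N_r$ is large, $\sum_kCN_k^{-c}<2/3$. The scaled budget must therefore exceed $Q\ge cN^{\gamma^{r+1}}$.
\end{proof}

\begin{corollary}[The three paradigms at Monte-Carlo cost]\label{cor}
Let $p=2$, and consider all blackboxes, the bounded ones, or the normal ones.
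\begin{enumerate}
\item[(i)] A budget $\Ot(\eps^{-4})$ is attainable with fixed precision if and only if $n=1$, with monotonic precision if and only if $n\le5$, and with dynamic precision if and only if $n\le8$. In all other dimensions the exponent is strictly larger than $4$.
\item[(ii)] For $n=6,7,8$, a monotonic algorithm needs a budget $c\,\eps^{-4-\theta}$ for every positive $\theta$ below $\frac5{17}$, $\frac{21}{37}$ and $\frac{56}{83}$, respectively.
\item[(iii)] For $n=6$ and $n=7$, the least number of oscillations that allows a budget $\Ot(\eps^{-4})$ is of order $\log\log(1/\eps)$.
\end{enumerate}
For independent blackboxes, a budget $\Ot(\eps^{-4})$ is attainable if and only if $n\le8$.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{th:mon} and~\ref{th:dyn}. The lower bounds in (i), in (ii) and in the last sentence follow from Theorem~\ref{th:low}. Indeed, $4(1/n+1/m)<1$ for $n\ge9$, and the three fractions are the values of $\theta_{\rm mon}$. For (iii), a budget $\Ot(\eps^{-4})$ in Theorem~\ref{th:osc} forces $\gamma^{r+1}\log(1/\eps)=O(\log\log(1/\eps))$, hence $r\ge c\log\log(1/\eps)$.
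\end{proof}

\section{Discussion}\label{sec:disc}

Monotonic and dynamic precision are not equivalent in worst-case effort. A delicate decision may have to be taken before a large region can be found, and that region is best explored cheaply. A monotonic algorithm must either check all such regions beforehand or explore the right one at a high price. This is in line with the advantage observed in~\cite{AABL}. The theorems concern the paradigms, however, and give no guarantee for \textsc{DpMads} itself.

The separation needs errors that cannot be averaged out at no loss. For independent normal errors with $p=2$ exactly, the mean of $k$ calls at $\sigma=1$ has the law and the cost of one call at $\sigma=k^{-1/2}$. Every algorithm can then be rewritten with calls of fixed precision, and the three paradigms share the threshold $n=8$. What oscillates in that case is the accuracy of the estimates. With independent errors and $p<2$, Theorems~\ref{th:dyn} and~\ref{th:low}(c) again separate monotonic from dynamic precision, in all dimensions $2p+1<n\le4p$.

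The algorithms assume known bounds on the smoothness and on the initial gap. Their constants are exponential in $n$, and they have not been tested numerically. Above the critical dimensions, the exact exponents remain open, although Theorem~\ref{th:dyn} improves on $\eps^{-6}$ up to $n=11$. The number of oscillations needed for $n=8$ is only known to lie between the orders $\log\log(1/\eps)$ and $\log(1/\eps)$.

\end{document}
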